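# Gaussian Rational Eigenvalues of Rational Cycle Stochastic Matrices: A Three-Squares Obstruction for Four States and None for Long Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral region of row-stochastic matrices supported on a directed cycle with self-loops is known for every cycle length. We ask whether a point of this region with rational coordinates is attained by a matrix with rational entries. For four states the answer is no. If a nonreal $a+ib\in\mathbb Q(i)$ is an eigenvalue of a rational 4-cycle matrix, then $2((1-a)^2-b^2)$ is a sum of three rational squares. In the interior of the region, a sum of two squares is sufficient. The attained and the unattained rational points are therefore both dense. The obstruction disappears on long cycles: every nonreal $\lambda\in\mathbb Q(i)$ with $|\lambda|<1$ is an eigenvalue of a rational $n$-cycle matrix for all $n$ beyond a threshold depending on $\lambda$. The proof combines a telescoping identity, a separation argument and the Green–Tao–Ziegler theorem on prime values of linear forms.

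## 1 Introduction

Dmitriev and Dynkin [1] and Karpelevich [2] determined which complex numbers are eigenvalues of stochastic matrices of a given order. Recent work poses the same problem for a prescribed zero pattern. Ran and Teng [3] conjectured the answer for the directed 4-cycle with self-loops, and Verbeken, Vagenende, Guerry, Algaba and Ginis [4] proved it. Verbeken and Ginis [5] then determined the region for every cycle length.

These theorems concern real entries. In [4], interior points are reached through the intermediate value theorem, so the realizing matrix may be irrational even when the eigenvalue has rational coordinates. That paper also advocates checking algebraic steps by machine, and a rational matrix would be the simplest exact certificate that a point belongs to the region. Does every rational point have such a certificate?

We show that it does not. The point $\frac25+\frac13i$ lies in the interior of the 4-cycle region, yet no rational 4-cycle matrix has it as an eigenvalue. We also show that this failure is always cured by lengthening the cycle. Once the length is free, rational cycle matrices attain every Gaussian rational that any stochastic matrix attains.

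Section 2 recalls the real theory and related arithmetic work. Section 3 states the theorems and outlines their proofs, and Section 4 discusses their scope. The complete proofs are in Appendices A and B.

## 2 Mathematical Background

### 2.1 Spectral Regions of Cycle Matrices

For $n\ge2$, an *$n$-cycle matrix* has entries $A_{kk}=\alpha_k$ and $A_{k,k+1}=1-\alpha_k$, with $\alpha_k\in[0,1)$ and indices modulo $n$. All other entries vanish. It is *rational* if all $\alpha_k\in\mathbb Q$.

Write $\lambda=a+ib$ and $z=\lambda-1=x+iy$. Put $t_k=1-\alpha_k$ and $s_k=1/t_k\ge1$. Expanding the determinant shows that $\lambda$ is an eigenvalue exactly when $\prod(z+t_k)=\prod t_k$, that is, when

$$\prod_{k=1}^n(1+zs_k)=1.\tag{1}$$

Let $G(a,b)=(b^2+a^2+a)^2+2a^2-b^2$, and let $R$ be the open set

$$R=\{a+ib:\ b\ne0,\ a>0,\ a+|b|<1,\ G(a,b)>0\}.$$

**Theorem A** ([4]). *Every nonreal eigenvalue of a 4-cycle matrix satisfies $0\le a<1$, $a+|b|\le1$ and $G(a,b)\ge0$. Every point of $R$ is an eigenvalue of a 4-cycle matrix.*

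### 2.2 The Trigonometric Method

Let $y>0$ and $M=\operatorname{Arg}z$. As $s$ runs through $\mathbb R$, the angle $u=\operatorname{Arg}(1+zs)$ increases through $(M-\pi,M)$, and

$$\log|1+zs|=F(u):=\log\sin M-\log\sin(M-u).$$

The function $F$ is strictly convex and tends to $+\infty$ at both endpoints. Equation (1) says that $\sum u_k\in2\pi\mathbb Z$ and $\sum F(u_k)=0$. This reformulation, which goes back to [1], underlies [4] and [5]. It does not detect rationality.

### 2.3 Related Arithmetic Results

Boyle and Handelman [6] and Kim, Ormes and Roush [7] studied nonzero spectra of nonnegative matrices over subrings of $\mathbb R$, with both the order and the pattern free. Without a pattern our question is trivial on $R$. If $\Pi$ is the cyclic permutation matrix of order four, then

$$aI+|b|\Pi+\tfrac12(1-a-|b|)(I+\Pi^2)$$

is stochastic and has the eigenvalues $a\pm ib$.

The closest Diophantine result we know is due to Drungilas and Dubickas [8]: the large integer shifts of a quadratic number are multiplicatively dependent. Such relations allow exponents of either sign. In (1) all exponents must be positive, and this is the main difficulty.

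We will use the following theorem. It is [9, Corollary 1.9], made unconditional by [10, 11].

**Theorem B** (Green, Tao and Ziegler). *Let $\psi_1,\dots,\psi_k:\mathbb Z^2\to\mathbb Z$ be affine-linear forms. Suppose that their linear parts are pairwise nonproportional and positive on a nonempty open convex cone $\mathcal K$. Suppose also that no prime divides $\psi_1\cdots\psi_k$ at every point of $\mathbb Z^2$. Then the forms are simultaneously prime at infinitely many points of $\mathcal K\cap\mathbb Z^2$.*

### 2.4 Contribution

We give a necessary condition and a sufficient condition for rational attainment on four states. With the length free, we determine exactly which Gaussian rationals are attained. To our knowledge, rational attainment has not previously been studied for this pattern.

## 3 Rational Attainment

### 3.1 Setting Up the Theorems

Define
$$\Delta(\lambda)=2\big((1-a)^2-b^2\big).$$
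The inequality $a+|b|\le1$ of Theorem A gives $\Delta\ge0$. Over $\mathbb Q$ this positivity takes a stronger form.

**Theorem 1** (Four states). *Let $\lambda\in\mathbb Q(i)$ be nonreal.*

1. *If $\lambda$ is an eigenvalue of a rational 4-cycle matrix, then $\Delta(\lambda)$ is a sum of three rational squares.*
2. *If $\lambda\in R$ and $\Delta(\lambda)$ is a sum of two rational squares, then $\lambda$ is an eigenvalue of a rational 4-cycle matrix.*

*Moreover, the points of $R\cap\mathbb Q(i)$ that are eigenvalues of rational 4-cycle matrices are dense in $R$, and so are those that are not.*

For example, $\lambda=\frac25+\frac13i$ lies in $R$ and has $\Delta=7\cdot(4/15)^2$, so it is not attained.

**Theorem 2** (Long cycles). *Let $\lambda=a+ib\in\mathbb Q(i)$ be nonreal with $|\lambda|<1$, and put*
$$\alpha_*=\frac{1-|\lambda|^2}{2(1-a)}\in(0,1).$$
*For every $\varepsilon>0$ there is an $n_0=n_0(\lambda,\varepsilon)$ with the following property. For every $n\ge n_0$, the number $\lambda$ is an eigenvalue of a rational $n$-cycle matrix with $|\alpha_k-\alpha_*|<\varepsilon$ for all $k$.*

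No other value can replace $\alpha_*$, because $|\lambda-\alpha|/(1-\alpha)$ is less than 1 for $\alpha<\alpha_*$ and greater than 1 for $\alpha_*<\alpha<1$.

**Corollary.** *For $\lambda\in\mathbb Q(i)$ the following are equivalent:*

- *$\lambda$ is an eigenvalue of a rational cycle matrix;*
- *$\lambda$ is an eigenvalue of a stochastic matrix;*
- *$|\lambda|<1$ or $\lambda^4=1$.*

*Proof.* Eigenvalues of stochastic matrices lie in the closed unit disc, and those of modulus one are roots of unity. Conversely, $\Pi$ attains the fourth roots of unity. The 2-cycle eigenvalue $\alpha_1+\alpha_2-1$ takes every rational value in $(-1,1)$. Theorem 2 supplies the rest. ∎

### 3.2 The Proof Strategy

The necessary condition in Theorem 1 is 2-adic. For the sufficient condition, we start from a conic of solutions of (1) and spread its rational points along curves of genus at most one.

For Theorem 2, we first allow arbitrary rational $s_k$ and proceed in four stages.

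1. A telescoping identity gives long products that equal a power of a rotation times a controlled error.
2. Theorem B lets several such rotations cancel.
3. A separation argument shows that the inverse square of the error is a product of boundedly many factors $1+zs$.
4. Fermat's method for making a quartic a square moves these few factors into the range $s>1$.

The identity in stage 1 is a complex form of the classical harmonic polygon construction (see [12]). Stage 3 uses the standard construction of states on ordered groups [13]. It also uses the fact that subgroups of $GL_2(\mathbb Q)$ containing a nonsplit torus tend to contain many transvections, as studied by Koibaev [14]. We prove the versions we need.

## 4 Discussion

### 4.1 What the Results Suggest

The obstruction in Theorem 1 has no local analogue for $n\ge5$. At $s=0$, the tangent cone of (1) is $\sum s_k=\sum s_k^2=0$, given by a quadratic form of rank $n-1$ and determinant $n$. For $n\ge5$ this form is isotropic over every $\mathbb Q_\ell$ [15, Chapter IV]. By the implicit function theorem, (1) then has $\ell$-adic solutions with all $s_k\neq0$. It is therefore possible that for each $n\ge5$ all nonreal rational interior points of the $n$-cycle region are attained. We do not prove this.

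### 4.2 Limitations

1. **Four states.** Theorem 1 leaves open the points of $R$ where $\Delta$ is a sum of three squares but not of two.
2. **Length.** We give no bound on $n_0$.
3. **Field.** We treat only $\mathbb Q(i)$. In particular, Lemma 2 is specific to this field.

## Appendix A. Proof of Theorem 1

In both appendices $x<0$, and by conjugation we may assume $y>0$. Thus $z$ is a positive rational multiple of $-p+iq$, with $p,q$ coprime positive integers.

**1) The curve defined by three factors.** For $\chi\in\mathbb C^\times$, consider

$$(1+zs_1)(1+zs_2)(1+zs_3)=\chi.\tag{2}$$

**Lemma 1.** *There is a real polynomial $Q_\chi$ of degree at most four, whose coefficients are polynomials over $\mathbb Q$ in $\operatorname{Re}\chi$ and $\operatorname{Im}\chi$, with the following properties. The substitution $w=|1+zs_1|^2(s_2-s_3)$ identifies the real solutions of (2) with the real points of $w^2=Q_\chi(s_1)$. For $\chi\in\mathbb Q(i)$, it also identifies their rational points. At a solution with $s_2=s_3$,*

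$$Q_\chi'(s_1)=4(s_2-s_1)\,|1+zs_1|^2\,|1+zs_2|^2.\tag{3}$$

*Proof.* Since $z,z^2$ is a real basis of $\mathbb C$, the equation
$$1+z\sigma_1+z^2\sigma_2=\chi/(1+zs_1)$$
defines real functions $\sigma_1,\sigma_2$ of $s_1$. Each $|1+zs_1|^2\sigma_j$ is a polynomial of degree at most two. Equation (2) says that $s_2+s_3=\sigma_1$ and $s_2s_3=\sigma_2$. So we take $Q_\chi=|1+zs_1|^4\delta$, where $\delta=\sigma_1^2-4\sigma_2$.

Differentiate $(1+z\sigma_1/2)^2-z^2\delta/4=\chi/(1+zs_1)$ at a point with $s_2=s_3$, and divide by $z(1+zs_2)$. This gives
$$\sigma_1'-\frac{\delta'}4\cdot\frac z{1+zs_2}=-1-(s_2-s_1)\frac z{1+zs_1}.$$
Since $\operatorname{Im}\frac z{1+zs}=y/|1+zs|^2$, taking imaginary parts gives (3). ∎

**2) The 2-adic shape of a solution.** Suppose that $\lambda$ is attained rationally and that $\Delta$ is not a sum of three rational squares. Theorem A then gives $\Delta>0$. By Legendre's three-squares theorem,

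$$2(p^2-q^2)=4^e(8f+7)\tag{4}$$

for some integers $e,f\ge0$. In particular $p$ and $q$ are odd, and $C:=p^2+q^2\equiv2\pmod8$. After rescaling the $s_k$, we may assume in (1) that $z=-p+iq$.

Let $v$ be the 2-adic valuation on $\mathbb Q(i)$ with $v(2)=1$. Then $v(z)=\frac12$, so $v(1+zs_k)=\min(0,v(s_k)+\frac12)$. Equation (1) forces $j:=\min_kv(s_k)\ge0$.

Let $e_1,\dots,e_4$ be the elementary symmetric functions of the $s_k$. The cubic $e_4w^3+e_3w^2+e_2w+e_1$ vanishes at $z$, so it equals $(w^2+2pw+C)(e_4w+h)$, where
$$h=e_3-2pe_4,\qquad e_2=2ph+Ce_4,\qquad e_1=Ch.$$
Hence $v(e_1),v(e_2)\ge3j+1$, and $\sum s_k^2=e_1^2-2e_2$ has valuation at least $3j+2$.

A sum of four squares of 2-adic integers, not all even, is never divisible by 8. It is divisible by 4 only if all four are odd. Therefore $j=0$ and every $s_k$ is odd.

Now $t_k=1/s_k\equiv s_k\pmod 8$, so $e_3=e_4\sum t_k\equiv e_4e_1\pmod8$. As $e_1$ is even, so are $e_3$ and $h$. Then $4$ divides $e_1$, and hence $e_3$. This gives $v(h)=1$ and $v(e_1)=2$. Consequently $\tau:=\frac14\sum t_k$ is an odd 2-adic integer.

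**3) Three squares.** Define the 2-adic integers
$$X=\tfrac{t_1+t_2}2-\tau,\qquad Y=\tfrac{t_1+t_3}2-\tau,\qquad Z=\tfrac{t_1+t_4}2-\tau.$$
Then $X+Y+Z=t_1-\tau$ is even, and
$$\prod(w+t_k)=(w+\tau)^4-2(X^2+Y^2+Z^2)(w+\tau)^2+8XYZ(w+\tau)+\text{const}.$$
Subtracting $\prod t_k$ gives a polynomial of the same form, with $(t_k)$ replaced by $(0,-z,-\bar z,4\tau-2p)$. Put $d=\tau-p$, which is even. Comparing coefficients yields
$$X^2+Y^2+Z^2=\tfrac12(p^2-q^2)+d(2p+3d),\qquad XYZ=d\,(d^2+pd+C/4).$$
The last bracket has valuation $-1$. Hence $v(d(2p+3d))\ge v(XYZ)+2$.

The numbers $X,Y,Z$ do not all vanish, since that would force $d=0$ and $p=q$. Let $l$ be their least valuation. We have $v(XYZ)\ge2l+1$: this is clear for $l\ge1$, and for $l=0$ it holds because $X+Y+Z$ is even.

Thus $4^{-l}\cdot\frac12(p^2-q^2)$ is congruent modulo 8 to a sum of three squares, not all even. It is therefore $1,2,3,5$ or $6$ modulo 8. This contradicts (4) and proves item 1.

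**4) A conic of solutions.** Return to $z=\lambda-1$ and assume the hypotheses of item 2. Then $x^2-y^2>0$ is a sum of two rational squares, so rational points are dense on the circle
$$\mathcal C:\ \mu^2+\nu^2=x^2-y^2.$$
To $P=(\mu,\nu)\in\mathcal C$ we attach the positive numbers
$$(t_1,t_2,t_3,t_4)=(-x+\mu,\,-x-\mu,\,-x+\nu,\,-x-\nu).$$
They satisfy
$$\prod(z+t_k)=(y^2+\mu^2)(y^2+\nu^2)=(x^2-\nu^2)(x^2-\mu^2)=\prod t_k.$$
So $s_k(P)=1/t_k$ solves (1), with angle sum $2\pi$. These solutions need not satisfy $s_k\ge1$.

**5) Matching one coordinate.** Since $R$ is open, Theorem A applies to $1+(1+\varepsilon)z$ for small $\varepsilon>0$. Rescaling gives a real solution $s^0$ of (1) with all $s_k^0>1$. Its angles $u_k^0$ lie in $(0,\pi)$, so they sum to $2\pi$.

On $\mathcal C$, the angle $u_4$ sweeps an interval $[\frac\pi2-\theta,\frac\pi2+\theta]$ with $\theta>0$. At $\mu=0$ the four deviations from $\frac\pi2$ are $\theta,0,0,-\theta$ in some order.

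Let $d_1\ge\dots\ge d_4$ be the deviations of the $u_k^0$ from $\frac\pi2$, and suppose that all $|d_k|>\theta$. Then $d_1>\theta$ and $d_1+d_2+d_3=-d_4>\theta$. Also $d_1+d_2=-d_3-d_4>\theta$, whichever sign $d_2$ has. So $(d_k)$ strictly majorizes $(\theta,0,0,-\theta)$. Karamata's inequality then gives $\sum F(u_k^0)>0$, a contradiction.

After permuting $s^0$, we may therefore assume that $s_4^0=s_4(P_0)$ for some $P_0\in\mathcal C$.

**6) Spreading the rational points.** For $P\in\mathcal C$, let $O(P)$ be the set of real triples whose angles satisfy
$$u_1+u_2+u_3=2\pi-u_4(P),\qquad F(u_1)+F(u_2)+F(u_3)=-F(u_4(P)).$$
This is a level set of a strictly convex function on a planar domain. The function blows up at the boundary and is minimal at equal angles. The level set contains $(s_1(P),s_2(P),s_3(P))$, whose entries are not all equal. Hence $O(P)$ is a closed curve that avoids $s_1=s_2=s_3$.

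It is a component of the real curve (2) with $\chi=1/(1+zs_4(P))$. By (3), the tangent vector field
$$(\dot s_1,\dot w)=(w,\ Q_\chi'(s_1)/2)$$
has no zero on it. So $O(P)$ is a periodic orbit.

For $\vartheta\in\mathbb R/\mathbb Z$, let $\Phi(P,\vartheta)$ be the point reached from the triple of $P$ after the fraction $\vartheta$ of a period. Let $\vartheta(P)$ be the fraction at which the same triple appears with $s_2$ and $s_3$ exchanged. By the implicit function theorem, $\Phi$ and $\vartheta(P)$ are real analytic. Moreover, $\vartheta(P)=0$ exactly when $\nu=-\mu$. So $\vartheta(P)$ is nonconstant, and it takes each value only finitely often on $\mathcal C$.

Let $P$ be rational. The polynomial $Q_\chi$ has a simple root where $s_1$ is maximal on $O(P)$, so the curve $w^2=Q_\chi(s_1)$ is absolutely irreducible.

- If it has genus zero, then its rational points are dense in $O(P)$, because it has a smooth rational point.
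- If it has genus one, take the triple of $P$ as origin. The flow acts by translations, because $ds_1/w$ is the invariant differential. Hence $\Phi(P,k\vartheta(P))$ is rational for all $k\in\mathbb Z$.

Choose rational $P_j\to P_0$ such that $\vartheta(P_j)$ has order greater than $j$, possibly infinite. In either case there are rational points of $O(P_j)$ converging to $(s_1^0,s_2^0,s_3^0)\in O(P_0)$. Adjoining $s_4(P_j)$ gives rational solutions of (1) converging to $s^0$. Eventually all their entries exceed 1, which proves item 2.

**7) Density.** Up to a rational square, $\Delta=2(1-m^2)$, where $m=|b|/(1-a)$. The slopes $m=2k/(1+k^2)$, with $k\in\mathbb Q\cap(0,1)$, make $\Delta$ a sum of two squares. For rational slopes 2-adically close to $5/9$, the number $-\Delta$ is a nonzero 2-adic square, so $\Delta$ is not a sum of three squares. Both sets of slopes are dense in $(0,1)$. Rational points are dense on every ray from 1 with rational slope, so both density claims follow. ∎

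## Appendix B. Proof of Theorem 2

**1) Notation.** A *factor* is a number $1+zs$ with $s\in\mathbb Q$, and $s$ is its *entry*. Let $S$ be the set of finite products of factors. Put
$$s_*=\frac1{1-\alpha_*}=\frac{-2x}{|z|^2}>1,\qquad \omega=1+zs_*=-\frac z{\bar z}\ne\pm1.$$
Conjugates of factors are controlled by the identity

$$\omega\,\overline{(1+zs)}=1+z(s_*-s).\tag{5}$$

Let $D$ be the ring of rationals whose denominators involve only primes $\equiv1\pmod4$. Every positive unit of $D$ is a sum of two rational squares. The unit group of $D[i]$ is
$$E=\{w\in\mathbb Q(i):|w|^2\in D^\times\}.$$
It contains $\mathbb T=\{w\in\mathbb Q(i):|w|=1\}=\{\bar w/w:w\in\mathbb Q(i)^\times\}$. Congruences are taken in $D$ or $D[i]$. For each integer $c\ge1$, every element of $E$ has a positive power $\equiv1\pmod c$.

Call $\rho\in(0,1)$ a *norm* if $\rho=|\beta|^2$ for some $\beta\in\mathbb Q(i)$, and then set
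$$B(\rho)=\Big\{\frac{1+\beta}{1+\beta'}:\ \beta,\beta'\in\mathbb Q(i),\ |\beta|^2=|\beta'|^2=\rho\Big\}.$$
This set contains 1 and is closed under inversion and conjugation. Write $B(\rho)^m$ for the set of products of $m$ of its elements, and put $B=B(4/5)$.

**2) One circle needs boundedly many factors.**

**Lemma 2.** *We have $B\subset E$. There is a $\xi\in E$ such that, for every $r\in B$, the number $\xi r^2$ is a product of nine factors whose entries are bounded independently of $r$.*

*Proof.* For $\tau\in\mathbb Q\cup\{\infty\}$, put
$$\Lambda(\tau)=\frac{\tau+2+i}{\tau-2+i}=1-2i+2i\,\frac{\tau-2-i}{\tau-2+i}.$$
The last quotient runs through $\mathbb T$, so $B$ consists of the ratios $\Lambda(\tau)/\Lambda(\tau')$.

A Gaussian integer with coprime coordinates is divisible by no prime $\equiv3\pmod4$, and it is divisible by $1+i$ at most once. Writing $\tau$ in lowest terms expresses $\Lambda(\tau)$ as a quotient of two such integers that are congruent modulo 2. Hence $\Lambda(\tau)\in E$.

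The numbers
$$\gamma_1=\frac{(1+i)(\tau^2-3-4i)}{\tau^2+1},\quad \gamma_2=\frac{(1+7i)(\tau^2-3-4i)}{\tau^2+25},\quad \gamma_3=\frac{(1-i)(\tau+i)(\tau-5i)}{(\tau-2)^2+1}$$
have real part 1 and are bounded in $\tau$. Since $\tau^2-3-4i=(\tau+2+i)(\tau-2-i)$,
$$\gamma_1\gamma_2\gamma_3\bar\gamma_3=(-12+16i)\,\Lambda(\tau)^2.$$
Also $1/\Lambda(\tau')=\overline{\Lambda(-\tau')}$. So for $r\in B$, the number $400r^2$ is a product of eight bounded Gaussian rationals of real part 1.

Put $\gamma_0=(q-ip)/q$. Then $\gamma_0z\in i\mathbb Q$, so $\gamma/\gamma_0$ is a factor whenever $\gamma\in\mathbb Q(i)$ has real part 1. Let $h=q^9$ if $pq$ is odd, and $h=16q^9$ otherwise. Define
$$\xi=\frac{400\,(1+i/h)}{\gamma_0^9}=\frac{400q^9}{h}\cdot\frac{h+i}{(q-ip)^9}.$$
Then $\xi r^2$ is a product of nine bounded factors. No prime $\equiv3\pmod4$ occurs in $\xi$. The exponent of $1+i$ is $8+1-9=0$ if $pq$ is odd, and it is also $0$ otherwise. Thus $\xi\in E$. ∎

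**3) From one circle to many.**

**Lemma 3.** *For every norm $\rho$ there is a positive integer $c$ such that:*

*(a) every $w\in E$ with $w\equiv1\pmod c$ lies in $B(\rho)^m$ for some $m$;*

*(b) if $\beta\in cD[i]$, $0<|\beta|<1$ and $1-|\beta|^2\in D^\times$, then $B(|\beta|^2)\subset B(\rho)^m$ for some $m$.*

*Proof.* Identify $\mathbb Q(i)$ with $\mathbb Q^2$ using the basis $1,i$. For $g\in GL_2(\mathbb Q)$, let $\Sigma(g)=\{g(w)/w:w\ne0\}$. Then $\Sigma(gg')\subset\Sigma(g)\Sigma(g')$ and $\Sigma(g^{-1})=\Sigma(g)^{-1}$. Hence
$$H=\{g:\ \Sigma(g)/\Sigma(g)\subset B(\rho)^m\text{ for some }m\}$$
is a group. It contains all multiplications by elements of $\mathbb Q(i)^\times$. The map $g_\beta(w)=w+\beta\bar w$ has $\Sigma(g_\beta)/\Sigma(g_\beta)=B(|\beta|^2)$, so $g_\beta\in H$ when $|\beta|^2=\rho$.

*Step 1: transvections.* For $|\beta|^2=\rho$, the group $H$ contains
$$\frac{g_\beta}{1+\beta}=\begin{pmatrix}1&2\operatorname{Im}\beta/|1+\beta|^2\\0&\eta\end{pmatrix},\qquad\eta=\frac{1-\rho}{|1+\beta|^2}.$$
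For nonreal $\beta$, the quotient of the matrices for $\beta$ and $\bar\beta$ is $T(r)=\left(\begin{smallmatrix}1&r\\0&1\end{smallmatrix}\right)$ with $r\ne0$. By conjugation, the additive group $\{r:T(r)\in H\}$ is stable under multiplication by each $\eta^{\pm1}$.

Let $\ell=\varpi\bar\varpi$ be a prime $\equiv1\pmod4$. Replacing $\beta$ by $\beta(\varpi/\bar\varpi)^j$ with $j$ large puts $\ell$ in the denominator of $\eta^{-1}$, so that $1/\ell\in\mathbb Z[\eta^{-1}]$. The additive group is therefore a $D$-module. It contains $c_0D$ for some positive integer $c_0$ divisible by 4. Conjugating by multiplication by $i$ shows that $H$ also contains the transposes of the $T(r)$ with $r\in c_0D$.

*Step 2: a congruence subgroup.* Put $c=c_0^2$. We claim that every $g\in SL_2(D)$ with $g\equiv I\pmod c$ is a product of these transvections.

Let $(x_1,x_2)$ be its first column. If $x_2=0$, then $x_1\in D^\times$. Otherwise $x_1$ is invertible modulo $c_0x_2$. By Dirichlet's theorem, one transvection replaces $x_1$ by a prime. This prime is $\equiv1\pmod4$, so it lies in $D^\times$.

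In both cases we now have $x_1\in D^\times$ and $x_1\equiv1\pmod c$. Three more transvections give
$$(x_1,x_2)\to(x_1,c_0)\to(1,c_0)\to(1,0).$$
The remaining matrix is $T(r)$ with $r\in c_0D$, which proves the claim.

*Step 3: proof of (a).* A transvection fixes a nonzero vector, so its set $\Sigma$ contains 1. Hence every $g$ in Step 2 has $\Sigma(g)\subset B(\rho)^m$ for some $m$. Apply this to the matrix with columns $w$ and $iw/|w|^2$, for which $w=g(1)\in\Sigma(g)$.

*Step 4: proof of (b).* Here $g_\beta\equiv I\pmod c$, and $d=\det g_\beta=1-|\beta|^2\equiv1\pmod{c^2}$. The conic $|\nu|^2=d$ has a rational point. For each prime $\ell\mid c$ with $\ell\not\equiv1\pmod4$, it has an $\ell$-adic point $\sqrt d\equiv1\pmod c$. By weak approximation it has a rational point $\nu\equiv1\pmod c$, and $\nu\in E$. Step 2 applies to $g_\beta/\nu$, so $g_\beta\in H$. ∎

The lemma remains true if $c$ is replaced by a multiple. Fix a value of $c$ for $\rho=4/5$ that is divisible by $12p$. Call $\rho$ *admissible* if

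$$\rho=\frac{c^2X}{c^2X+Y},\qquad\text{where }X,\ Y,\ c^2X+Y\text{ are positive units of }D.\tag{6}$$

Such a $\rho$ equals $|\beta|^2$ for some $\beta\in cE$, and $1-\rho\in D^\times$. So $B(\rho)\subset B^m\subset E$ for some $m$.

**4) A telescoping chain.** For a norm $\rho=|\beta|^2$ and $k\in\mathbb Z$, put
$$\omega_\rho=\frac{\omega+\rho}{1+\rho\omega}\in\mathbb T\setminus\{1\},\qquad P_k=1+\beta\omega_\rho^k.$$

**Lemma 4.** *There is a nonzero rational $\sigma(\rho)$, tending to $s_*$ as $\rho\to0$, such that*

$$1+z\,\frac{\sigma(\rho)}{|P_k|^2}=\omega_\rho\,\frac{P_{k-1}}{P_k}\cdot\frac{\overline{P_{k+1}}}{\overline{P_k}}.\tag{7}$$

*In particular, the product of $N$ consecutive factors (7) lies in $\omega_\rho^NB(\rho)^2$.*

*Proof.* Expansion gives $\omega_\rho P_{k-1}\overline{P_{k+1}}=|P_k|^2+V$, where $V=(\omega_\rho-1)(1-\rho\bar\omega_\rho)\ne0$. Moreover,
$$\frac V{\bar V}=-\frac{\omega_\rho-\rho}{1-\rho\omega_\rho}=-\omega=\frac z{\bar z}.$$
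So $\sigma(\rho)=V/z$ is rational, and it tends to $(\omega-1)/z=s_*$. The product telescopes. ∎

**5) Cancelling the rotations.**

**Lemma 5.** *For every $\delta>0$ there are admissible $\rho_0,\rho_1,\rho_2<\delta$ and an integer $J\ge1$ with*
$$\omega_{\rho_1}\,\omega_{\rho_2}\,\omega_{\rho_0}^{2J-2}\,\omega^{2J}=1.$$

*Proof. Step 1: unit values of linear forms.* Consider at most six linear forms $L_k(X,Y)$ over $D$. Assume that the coefficients of each generate the unit ideal, that $L_k(1,1)\equiv1\pmod{12}$, and that all are positive on a nonempty open convex cone. We claim that the cone contains an integer point $\equiv(1,1)\pmod{12}$ at which all $L_k$ are units of $D$.

Multiply the forms by positive units to make them primitive integer forms, and discard repetitions. They are now pairwise nonproportional. Choose an integer point $v^*\equiv(1,1)\pmod{12}$ in the cone. Let $5^{j_k}$ exactly divide $L_k(v^*)$, and take $j>\max j_k$.

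The integer affine forms
$$\psi_k(v)=5^{-j_k}L_k(v^*+12\cdot5^jv)$$
take values that are $\equiv1\pmod4$ and prime to 15. For a prime $\ell\ge7$, their zeros cover at most $6\ell<\ell^2$ points of $\mathbb F_\ell^2$. By Theorem B they are simultaneously prime at some integer point of the cone. These primes are units of $D$, which proves the claim.

*Step 2: the choice of $\rho_0$.* Put $\zeta=q+ip$, so that $\omega=\zeta/\bar\zeta$. Identify $(X,Y)$ with
$$v=(c^2X+Y)\zeta+c^2X\bar\zeta=q(2c^2X+Y)+ipY.$$
For $\rho$ as in (6), we have $\omega_\rho=v/\bar v$. Let $\mathcal M$ be the module of those $v$ with $X,Y\in D$, and let $\mathcal K=\{0<c^2X<\delta Y\}$.

Apply Step 1 to the forms $X$, $Y$, $c^2X+Y$ on $\mathcal K$. This gives a point $v_0$, with integer coordinates $(X_0,Y_0)\equiv(1,1)\pmod{12}$, and an admissible $\rho_0<\delta$.

Suppose a prime $\ell\not\equiv1\pmod4$ divided both $\operatorname{Re}v_0$ and $\operatorname{Im}v_0$. Since $\ell\nmid Y_0$, it would divide $p$, and hence divide $c$ but not $q$. The real part would then give $\ell\mid Y_0$, a contradiction. So $2/|v_0|^2\in D$, and the reflection
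$$v\mapsto\omega_{\rho_0}\bar v=\frac{2\operatorname{Re}(v\bar v_0)}{|v_0|^2}\,v_0-v$$
preserves $\mathcal M$. It fixes $v_0$.

*Step 3: the choice of $\rho_1,\rho_2$.* We have $2c^2pq\,D[i]\subset\mathcal M\subset D[i]$. Choose $J\ge1$ such that $\theta=(\omega\omega_{\rho_0})^{-J}$ is $\equiv1\pmod{24c^2pq}$ and is so close to 1 that $\theta v_0\in\mathcal K$.

The map $g(v)=\theta\omega_{\rho_0}\bar v$ preserves $\mathcal M$, has determinant $-1$, and satisfies $g(v_0)-v_0\in12\mathcal M$. So Step 1 applies to the three forms together with their composites with $g$, on the cone $\mathcal K\cap g^{-1}\mathcal K$.

We obtain points $v_1$ and $v_2=g(v_1)$ that define admissible $\rho_1,\rho_2<\delta$. Finally,
$$\omega_{\rho_2}=v_2/\bar v_2=\theta^2\omega_{\rho_0}^2/\omega_{\rho_1},$$
which is the required relation. ∎

**Lemma 6.** *For every $\varepsilon>0$ there is an $m$ with the following property. For every $N\ge1$, there is a list of factors, all in $E$, whose product $W_N$ lies in $B^m$. Its entries lie in $[s_*-\varepsilon,s_*+\varepsilon]$, include $s_*$ at least $N$ times, and take at least $N/2$ distinct values.*

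*Proof.* Apply Lemma 5 with $\delta$ small. Take chains (7) of lengths $N$, $N$ and $(2J-2)N$ for $\rho_1$, $\rho_2$ and $\rho_0$. Add $2JN$ copies of $\omega$. The rotations cancel, so $W_N\in B^m$ with $m$ independent of $N$. All factors lie in $E$, and for small $\delta$ their entries are within $\varepsilon$ of $s_*$.

For small $\rho_1>0$, the number $\omega_{\rho_1}$ is close to $\omega$ but different from it. It is therefore not one of the four roots of unity in $\mathbb Q(i)$. So $|P_k|^2$ takes each value at most twice along the first chain. ∎

**6) Inverting the constant.**

**Lemma 7.** $\xi^{-1}\in S$.

*Proof. Step 1: separation.* Write $[w]$ for the class of $w$ in $E\otimes\mathbb Q$. Let $\mathcal P$ be the cone of nonnegative rational combinations of classes from $S\cap E$. Taking $r=1$ in Lemma 2 shows that $\xi\in S$.

If $-[\xi]\in\mathcal P$, then $\xi^{-j}\in S$ for some $j\ge1$, and so $\xi^{-1}=\xi^{-j}\xi^{j-1}\in S$. We assume $-[\xi]\notin\mathcal P$ and derive a contradiction.

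By Lemma 2, $\frac12[\xi]\pm[r]\in\mathcal P$ for all $r\in B$. By Lemma 3(a), these classes $[r]$ span $E\otimes\mathbb Q$. Hence
$$v\mapsto\inf\{t\in\mathbb Q:\ t[\xi]-v\in\mathcal P\}$$
is finite and sublinear, and it takes the value $t$ at $t[\xi]$. The Hahn–Banach theorem gives a $\mathbb Q$-linear real functional dominated by it. This is a homomorphism $\varphi:E\to\mathbb R$ with
$$\varphi(\xi)=1,\qquad\varphi\ge0\text{ on }S\cap E,\qquad|\varphi|\le\tfrac12\text{ on }B.$$

*Step 2: $\varphi(\omega)=0$.* Lemma 6 gives $0\le N\varphi(\omega)\le\varphi(W_N)\le m/2$ for all $N$.

*Step 3: a bounded convex sequence.* Put $f(w)=\varphi(w)+\varphi(\bar w)$. By (5) and Step 2, $f\ge0$ on every factor that lies in $E$.

Take $\rho=4/5$ and any $\beta$ with $|\beta|^2=\rho$. Put $f_k=f(P_k/P_0)$. Applying $f$ to (7) gives
$$f_{k-1}-2f_k+f_{k+1}\ge0\qquad(k\in\mathbb Z).$$
Also $|f_k|\le1$. A bounded convex sequence on $\mathbb Z$ is constant, so
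$$f\Big(\frac{1+\omega_\rho\beta}{1+\beta}\Big)=0\qquad\text{whenever }|\beta|^2=\rho.$$

*Step 4: the contradiction.* Fix one such $\beta$. The quotients in the last display form the set $\Sigma(g)$, where $g=g_{\omega_\rho\beta}\,g_\beta^{-1}$. Explicitly,
$$(1-\rho)\,g(w)=(1-\rho\omega_\rho)\,w+(\omega_\rho-1)\beta\,\bar w.$$
So $g$ is a multiple of some $g_{\beta'}$ with $\beta'\ne0$. We have $|\beta'|<1$ because $\det g=1$.

Thus $f$ vanishes on $B(|\beta'|^2)=\Sigma(g)/\Sigma(g)$. By Lemma 3(a) for the norm $|\beta'|^2$, it vanishes on all of $E$. Hence $\varphi(\omega^9\bar\xi)=-1$. But $\xi$ is a product of nine factors, so $\omega^9\bar\xi\in S\cap E$ by (5). This is a contradiction. ∎

**7) Moving an entry towards $s_*$.**

**Lemma 8.** *For all $\varepsilon,L>0$ there are $\delta,\eta>0$ with the following property. Let $s_1,s_2,s_3$ be rational, with*
$$3\varepsilon\le|s_1-s_*|\le L,\qquad|s_2-s_*|\le\varepsilon,\qquad0<|s_2-s_3|<\delta.$$
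*Then there are rational $s_1',s_2',s_3'$ whose factors have the same product, such that*
$$|s_1'-s_*|\le|s_1-s_*|-\eta,\qquad|s_2'-s_*|<3\varepsilon,\qquad|s_3'-s_*|<3\varepsilon.$$

*Proof.* Let $\chi$ be the product and put $Q=Q_\chi$. By (3) and compactness, there are $r\in(0,\varepsilon)$ and $C\ge1$, depending only on $z,\varepsilon,L$, such that the following hold on $I=[s_1-r,s_1+r]$ whenever $|s_2-s_3|<r$:

- all derivatives of $Q$ are bounded by $C$;
- $|Q'|\ge1/C$, and $Q'$ has the sign of $s_*-s_1$;
- every real solution of (2) with first entry in $I$ has its other entries at distance less than $2\varepsilon$ from $s_2$.

Suppose $t\in I$ is rational and $Q(t)=w^2$ with $w\in\mathbb Q^\times$. Write $Q(t+h)=w^2+Q_1h+\dots+Q_4h^4$, and put
$$p_1=\frac{Q_1}{2w},\qquad p_2=\frac{Q_2-p_1^2}{2w}.$$
Then
$$Q(t+h)-(w+p_1h+p_2h^2)^2=(Q_3-2p_1p_2)h^3+(Q_4-p_2^2)h^4.$$
For small $w$, the right side vanishes at the rational number
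$$h=\frac{2p_1p_2-Q_3}{Q_4-p_2^2}=\frac{8w^2}{Q_1}\big(1+O(w^2)\big).$$
There $Q(t+h)=9w^2(1+O(w^2))$ is again a rational square. The implied constants depend only on $C$.

Fix $\theta\in(0,r/(11C))$ so small that $w^2\le\theta$ implies $|h|\le10Cw^2$ and $Q(t+h)\ge8w^2$. Choose $\delta\in(0,r)$ so small that
$$0<Q(s_1)=|1+zs_1|^4(s_2-s_3)^2\le\theta/2.$$

Start at $t=s_1$ and repeat the step $t\mapsto t+h$ while $Q(t)\le\theta$. At each such stage $|t-s_1|\le C\theta$, so the next point is still in $I$. The process ends at a rational $s_1'\in I$ where $Q(s_1')>\theta$ is a rational square.

Since $Q$ has increased by at least $\theta/2$, the first entry has moved towards $s_*$ by at least $\eta=\theta/(2C)$. It has moved by less than $\varepsilon$, so it has not passed $s_*$. Lemma 1 supplies the rational entries $s_2'$ and $s_3'$. ∎

**8) Conclusion.** Since $\alpha_k=1-1/s_k$, it suffices to solve (1) for all large $n$ with rational entries in $(s_*-3\varepsilon,s_*+3\varepsilon)$. Here $\varepsilon$ is arbitrarily small, and $s_*-3\varepsilon>1$.

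Take $W_N\in B^m$ from Lemma 6. Then $W_N^{-2}$ is a product of $m$ numbers $r^2=\xi^{-1}\cdot\xi r^2$ with $r\in B$. By Lemmas 2 and 7, it is the product of a list of factors whose length and entries are bounded independently of $N$.

Join this list to two copies of the list for $W_N$. The result is a rational solution of (1), of some length $n_1$. Appending the entry $0$ gives a second solution, of length $n_1+1$.

In either solution, the entries outside $(s_*-3\varepsilon,s_*+3\varepsilon)$ are bounded in number and size, independently of $N$. A bounded number of applications of Lemma 8 brings them all into this interval. Each application needs a fresh pair of entries of $[s_*-\varepsilon,s_*+\varepsilon]$ at distance in $(0,\delta)$, where $\delta$ is independent of $N$. The list has at least $N/2$ distinct values in that interval, so for large $N$ there are enough disjoint pairs.

We thus obtain solutions of the required kind with lengths $n_1$ and $n_1+1$. A concatenation of solutions of (1) is again a solution, and every $n\ge n_1(n_1-1)$ is a nonnegative integer combination of $n_1$ and $n_1+1$. This proves Theorem 2. ∎
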